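# Exact MAP Inference with Many Global Terms and a Phase Transition for Diverse Solutions at the Johnson Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*—**Message passing with auxiliary variables gives exact MAP inference on models of bounded treewidth with a few global terms, but its cost is exponential in the number of terms. We show that this number can be replaced by the VC dimension of the terms, for arbitrary real-valued scores. As the main use case, we determine the complexity of finding the best labelling outside the Hamming balls around $K$ mutually distant patterns. For $M$ variables and a fixed relative radius and separation, the problem changes character exactly at the Johnson bound of coding theory. Below the bound it is polynomial in both $K$ and $M$. At the bound it is NP-hard but solvable in time $(KM)^{O(\sqrt M)}$, and above it no subexponential algorithm exists under the Exponential Time Hypothesis. Under the same hypothesis, our exponents are optimal up to logarithmic factors. We also prove that additive sufficient statistics cannot achieve these bounds: they may need $2^{\Omega(M)}$ states even when the balls are disjoint.

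***Index Terms*—**exact MAP inference, high order potentials, diverse solutions, VC dimension, Johnson bound.

## I. Introduction

Structured prediction often combines a sparse Markov random field with terms that depend on all of its variables. Examples are non-decomposable losses, constraints on label counts, and the requirement that a prediction differ sufficiently from earlier ones [2].

Bauer and Nakajima [1] handle such terms by carrying partial sums of their sufficient statistics through a clique tree. When several terms are present, the messages are indexed by all the statistics jointly. Their bound for the $K$-th diverse solution on $M$ variables therefore contains the factor $M^K$. The other standard approach lists labellings in order of score until a feasible one appears [3], which is exponential in the required distance.

Neither approach uses the relation between the global terms. Diverse solutions, for instance, are far from each other, so they form an error-correcting code. We ask whether this makes them easier to avoid, and how far apart they must be for it to help.

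In this paper we answer both questions. We first give an algorithm whose exponent is the VC dimension of the global terms (Theorem 1). For Hamming constraints it yields an exponent that depends only on the number of labels, the length, the radius and the separation (Theorem 2). The improvement cannot be obtained by choosing better sufficient statistics (Theorem 3), and the exponent is nearly optimal (Theorem 4 and Corollary 1).

Section II defines the problem and Section III presents the algorithm. Section IV applies it to diverse solutions, and Section V shows the limits of sufficient statistics. We discuss earlier work in Section VI, give the hardness results in Section VII and conclude in Section VIII. Proofs are in the appendices.

## II. Problem Setting

Let $\mathcal Y=\{0,\dots,N-1\}^M$ with $N\ge2$. We are given a clique tree of width $\tau$ with $O(M)$ cliques, a real-valued score, and $P$ statistics:

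$$F(y)=\sum_C f_C(y_C),\qquad G_j(y)=\sum_C g_{j,C}(y_C),\quad j=1,\dots,P.$$

After node cloning [1] and the choice of a root, each clique has at most two children. Let $R$ bound the number of values taken by the partial sum of any *single* $G_j$ over the subtree below any clique.

A *global term* is a predicate $B_j(y)=\mathbb 1[G_j(y)\in S_j]$, and we write $B=(B_1,\dots,B_P)$. A potential with several values is represented by one predicate per value.

**Problem 1.** Given $H\colon\mathbb R\times\{0,1\}^P\to\mathbb R\cup\{-\infty\}$, non-decreasing in its first argument,

$$\underset{y\in\mathcal Y}{\text{maximise}}\quad H(F(y),B(y)).$$

We charge unit cost for evaluating $H$, testing membership in $S_j$, and adding or comparing factor values. The method of [1] solves Problem 1 in time $O(MN^{\tau+1}R^{2P})$. The following quantity will replace $P$ in the exponent.

**Definition 1 (Dimension).** A set $X\subseteq\mathcal Y$ *shatters* $J\subseteq\{1,\dots,P\}$ if $(B_j(y))_{j\in J}$ takes all $2^{|J|}$ values on $X$. The global terms have *dimension at most $d$ outside* $Z\subseteq\mathcal Y$ if $\mathcal Y\setminus Z$ shatters no set of size $d+1$.

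For $Z=\emptyset$, the least such $d$ is the VC dimension of $B(\mathcal Y)$. In general, $Z$ is an explicit list of exceptional labellings.

Our working example is the step solved repeatedly in diverse $K$-best inference. Here $\operatorname{dist}$ denotes Hamming distance.

**Problem 2.** Given an integer radius $r\ge0$ and patterns $y^1,\dots,y^K\in\mathcal Y$ with pairwise distances at least $D\ge1$,

$$\underset{y\in\mathcal Y}{\text{maximise}}\quad F(y)\qquad\text{subject to}\quad \operatorname{dist}(y,y^k)>r\ \text{ for all }k.$$

We call $\{y:\operatorname{dist}(y,y^k)\le r\}$ the $k$-th *ball*.

## III. Exact Inference for Problem 1

### A. The Idea on a Chain

Consider Problem 2 on a chain with $2r<D$. The balls are disjoint, so the indicator of feasibility is

$$1-\sum_{k=1}^K\mathbb 1[\operatorname{dist}(y,y^k)\le r].\tag{1}$$

Describe a prefix $u$ by a vector $\phi(u)$ consisting of a constant $1$ and, separately for each $k$, the one-hot encoding of the distance accumulated against $y^k$. There can be exponentially many such vectors, but their length is only $1+K(M+1)$.

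For any fixed suffix, (1) is a linear function of $\phi(u)$. Suppose that $\phi(u)$ is a linear combination of the vectors of other prefixes that end in the same label and score at least as well. A suffix that makes (1) nonzero for $u$ must then make it nonzero for one of those prefixes, so $u$ can be discarded. Hence at most $1+K(M+1)$ prefixes per last label need to be kept.

### B. Message Passing on Clique Trees

Fix $d$ and $Z$ as in Definition 1. We use two kinds of *blocks*:

- for each $J$ with $|J|\le d$, the joint statistic $(G_j)_{j\in J}$;
- for each $z\in Z$, the statistic $\operatorname{dist}(\cdot,z)$, with each unary summand assigned to one clique containing its variable.

Let $u$ assign all variables in the subtree rooted at $C$, and let $F_C(u)$ be the sum of the score factors in that subtree. Let $\phi_C(u)$ be the concatenation, over all blocks, of the one-hot encoding of the block's partial sum in the subtree. The length of this vector is at most

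$$W=(PR+1)^d+(M+1)|Z|.$$

For each assignment $\sigma$ of the sepset between $C$ and its parent, the message $\mu_C(\sigma)$ is a list of subtree assignments extending $\sigma$. The sepset of the root is empty.

**Algorithm 1: Inference with Basis Messages**

1. Visit the cliques from the leaves to the root. For each clique $C$ and each $\sigma$:
   - For every assignment $v$ of $C$ extending $\sigma$, form all candidates that combine $v$ with one member of each child's list for the sepset values in $v$.
   - Sort the candidates by decreasing $F_C$.
   - Scan them in this order. Append a candidate to $\mu_C(\sigma)$ if its vector $\phi_C$ is outside the span of those already kept.
2. Return a member of the root list that maximises $H(F(y),B(y))$.

**Theorem 1.** *If the global terms have dimension at most $d$ outside $Z$, Algorithm 1 solves Problem 1 exactly in time $N^{\tau+1}\operatorname{poly}(M,P,W)$. For every attainable value of $B$, the root list contains a labelling of maximum score with that value.*

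The proof is in Appendix A, which also shows that $d$ need not be known when $Z=\emptyset$. Scores are only added and compared, so their magnitude does not affect the number of operations.

## IV. Use Case: Diverse Solutions

Put $\theta=1-1/N$ and assume $r<\theta M$, the expected distance between two uniformly random labellings. Define

$$\psi(x)=2x-\frac{x^2}{\theta},\qquad \gamma=1-\frac{r}{\theta M},\qquad E=M\psi(r/M)-D.$$

The Johnson bound [8], [9] says that if $E<0$, no labelling lies in more than $D/|E|$ balls. For $E\ge0$ it gives no such limit. However, a labelling that lies in many balls can be almost reconstructed from their centres.

**Proposition 1.** *Suppose $y$ lies in the balls of $t$ patterns, and let $z$ be their coordinatewise plurality vote, with arbitrary tie-breaking. Then*

$$\operatorname{dist}(y,z)\le \frac{2}{\gamma^2}\Big(E+\frac Dt\Big).$$

*If $t=3$, then also $\operatorname{dist}(y,z)\le3(2r-D)$.*

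We can therefore put the neighbourhoods of all such votes into $Z$. Outside $Z$, fewer than $t$ balls meet. Increasing $t$ raises the dimension but shrinks the neighbourhoods, and the two costs balance at the positive solution of

$$\kappa=E+\frac D\kappa,\qquad\text{that is,}\qquad \kappa=\frac{E+\sqrt{E^2+4D}}2.\tag{2}$$

Taking the second bound of Proposition 1 into account, we set

$$\lambda=\max\{1,\ \min\{\kappa,\,2r-D\}\}.$$

**Theorem 2.** *Problem 2 can be solved exactly in time*

$$N^{\tau+1}(KMN)^{O(\lambda/\gamma^2)}.$$

*The same bound holds for any objective that is non-decreasing in $F(y)$ and otherwise depends only on the truncated distances $\min\{\operatorname{dist}(y,y^k),r+1\}$.*

Both statements are proved in Appendix B. The exponent does not involve $K$. Table I, which follows from (2), shows how it changes around the Johnson bound.

*Table I: The exponent when $r/M$ is bounded away from $0$ and $\theta$.*

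| Position | Range of $E$ | $\lambda$ |
|---|---|---|
| Below the bound | $E\le-\sqrt M$ | $\Theta(M/\lvert E\rvert)$ |
| Critical window | $\lvert E\rvert\le\sqrt M$ | $\Theta(\sqrt M)$ |
| Above the bound | $E\ge\sqrt M$ | $\Theta(E)$ |

For example, take any number of solutions at pairwise distance at least $D$, and a radius $r\le D/2$ with $\gamma$ bounded away from zero. We can decide in polynomial time whether every labelling above a given score lies within distance $r$ of one of them, and find the best one that does not.

In a sequential search, $D$ can be taken to be the actual minimum distance of the solutions found so far. If this is only $r+1$, then $\lambda=\Theta(r)$ for fixed $\gamma$, and Theorem 2 gives no improvement over ranked enumeration.

## V. Limits of Compact Representations

One might hope to obtain the same results from [1] by finding a better statistic than the vector of $K$ distances. We show that none exists in general.

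A *level set of order $w$* is a set $\{y:G(y)=l\}$, where $G$ is any sum of real vector-valued factors on at most $w$ variables each. The dimension of $G$ and the graph of its factors are unrestricted. Every $\tau$-decomposable statistic has level sets of order $\tau+1$.

**Theorem 3.** *Let $N=2$, and fix $w\ge1$ and $0<\rho<1/4$. For all large $M$ there are $K=O(M^w)$ patterns with disjoint balls of radius $r=\lfloor\rho M\rfloor$ such that the feasible set of Problem 2 is not a union of fewer than $\frac12e^{\rho^2M/2}$ level sets of order $w$.*

The proof is in Appendix C. Thus every such statistic that determines feasibility takes exponentially many values. Splitting the problem into several instances with different statistics does not help. These same constraints have dimension one, so Algorithm 1 handles them in polynomial time on every model of bounded treewidth.

## VI. Related Works

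Problem 1 follows the formulation of Bauer and Nakajima [1]. For diverse solutions, Batra et al. [2] use Lagrangian relaxation, and Prasad et al. [10] approximate the coverage of Hamming balls by cardinality potentials. Haubold et al. [11] give dynamic programming heuristics. Baste et al. [12] obtain exact algorithms on tree decompositions, with the number of solutions as a parameter.

Without a separation assumption, Problem 2 contains the NP-hard covering radius problem of Frances and Litman [13]. We know of no earlier exact algorithm for separated patterns that is polynomial in both $K$ and $r$, and of no earlier classification by radius and separation.

Our proofs use several established ideas:

- Pruning a dynamic program to an optimal-weight basis is the rank-based approach of Bodlaender et al. [4]. It is closely related to basis isolation [5].
- The bound on interpolation degree by VC dimension is due to Gurvits [6] and Smolensky [7].
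- Inclusion–exclusion over constraints that are rarely violated together was used for satisfiability by Iwama [14].
- Proposition 1 retains the variance term in the usual proof of the Johnson bound. The tightness of that bound for general codes is studied in [9].
- Codes with many words near one centre were used as hardness gadgets by Dumer et al. [15].

## VII. Optimality of the Time Complexity

A *chain system* consists of binary variables $x_1,\dots,x_n$, arbitrary relations between consecutive variables, and $K$ inequalities

$$\sum_i a_{ki}x_i\ge b_k,\qquad a_{ki}\in\{-1,0,1\},\quad b_k\in\mathbb Z.$$

**Theorem 4.** *For each $N\ge2$ there is a constant $c>0$ with the following property. Let $M,r,D$ be positive integers with $r<\theta M$. Every chain system with*

$$1\le K\le c\kappa,\qquad 1\le n\le c\min\{2r-D,\ \kappa+D/\kappa\}\tag{3}$$

*can be transformed in time polynomial in $M$ into an instance of Problem 2 with these values of $M,r,D,K$. The model is a chain with factor values in $\{0,-1\}$. It has a feasible labelling of score zero exactly when the system is solvable.*

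In particular, for every choice of the parameters, Problem 2 encodes 3-SAT with $\lfloor c\lambda\rfloor$ variables and clauses (we may take $c<1$). Recall that the Exponential Time Hypothesis (ETH) rules out time $2^{o(n)}$ for 3-SAT with at most $n$ variables and $n$ clauses [16].

**Corollary 1.** *Fix $N\ge2$, $\tau\ge1$ and a rational $\rho\in(0,\theta)$. For rational $\delta\in(0,1]$, consider Problem 2 with $r=\lfloor\rho M\rfloor$ and $D=\lceil\delta M\rceil$. Put $\varepsilon=\delta-\psi(\rho)$.*

1. *If $\varepsilon>0$, it is solvable in time $(KM)^{O(1/\varepsilon)}$. Under ETH, no algorithm achieves time $f(\varepsilon)(KM)^{o(\varepsilon^{-1}/\log\varepsilon^{-1})}$ for a computable $f$.*
2. *If $\varepsilon=0$, it is NP-hard and solvable in time $(KM)^{O(\sqrt M)}$. Under ETH, time $2^{o(\sqrt M)}$ is impossible even for $K\le M$.*
3. *If $\varepsilon<0$, it is NP-hard. Under ETH, time $2^{o(M)}$ is impossible even for $K\le M$.*

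The proofs are in Appendices D and E. These lower bounds treat the patterns as part of the input. They do not assert that the patterns arise as earlier optima of the same model.

## VIII. Conclusion

Exact inference remains tractable with many global terms whenever their VC dimension is bounded, even if they have no compact joint statistic. For Hamming constraints, this places the boundary of tractability at the Johnson bound. Our results concern asymptotic complexity, and we have not optimised the polynomial degrees. For polynomially many patterns, a logarithmic factor between the upper and lower exponents remains open.

## Appendix A: Proof of Theorem 1

We prove by induction from the leaves that every subtree assignment $u$ extending $\sigma$ satisfies

$$\phi_C(u)\in\operatorname{span}\{\phi_C(u'):u'\in\mu_C(\sigma),\ F_C(u')\ge F_C(u)\}.\tag{4}$$

The greedy scan ensures (4) for every candidate. This settles the leaves, where every assignment is a candidate.

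Suppose that $C$ has children $C_1,C_2$. The case of one child is identical with one argument omitted. Let $v,u_1,u_2$ be the restrictions of $u$ to $C$ and to the two child subtrees. By the running intersection property, each $u_i$ can be replaced independently by any assignment with the same sepset values. Moreover,

$$F_C(u)=f_C(v)+F_{C_1}(u_1)+F_{C_2}(u_2).$$

In each block, the partial sum at $C$ is the sum of the children's partial sums and a term determined by $v$. Its one-hot encoding is a shifted convolution of the children's encodings. For fixed $v$, the vector $\phi_C(u)$ is therefore bilinear in $\phi_{C_1}(u_1)$ and $\phi_{C_2}(u_2)$.

Expanding both arguments by the induction hypothesis expresses $\phi_C(u)$ as a linear combination of the vectors of candidates with score at least $F_C(u)$. Applying (4) to those candidates completes the induction.

Now let $\phi$ denote the vector at the root. We claim that every real function of $B(y)$ is a linear function of $\phi(y)$. Write the function as a multilinear polynomial in $B_1,\dots,B_P$. For each $J$ of size $d+1$, some $\beta\in\{0,1\}^J$ is not attained outside $Z$, so

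$$\prod_{j\in J}\big(B_j(y)-1+\beta_j\big)=0\qquad\text{for all }y\notin Z.$$

This identity rewrites $\prod_{j\in J}B_j$ in terms of monomials of lower degree. Repeated use gives a polynomial of degree at most $d$ that agrees with our function outside $Z$.

Each monomial of this polynomial depends on the statistic of one block, so it is linear in $\phi$. The remaining difference is a combination of the functions $\mathbb 1[y=z]$ with $z\in Z$, which are coordinates of $\phi$. This proves the claim.

Given $y^*\in\mathcal Y$, apply the claim to $\mathbb 1[B(y)=B(y^*)]$. This linear function is nonzero at $\phi(y^*)$. By (4), it is nonzero at some member $y'$ of the root list with $F(y')\ge F(y^*)$. Hence $B(y')=B(y^*)$, and optimality follows from the monotonicity of $H$.

Each list has at most $W$ members, so each clique generates at most $N^{\tau+1}W^2$ candidates. The independence tests concern 0/1 vectors of length at most $W$ and have polynomial bit complexity. This gives the stated time. ∎

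*Unknown dimension.* For $Z=\emptyset$, run the algorithm with $d=1,2,\dots$. Let $U_d$ be the space of functions on $\mathcal Y$ spanned by the monomials in $B$ of degree at most $d$. These functions are linear in $\phi$, so by (4) they are determined by their values on the root list. We can thus compute $\dim U_{d-1}$ and $\dim U_d$.

Once the two agree, $U_d$ is closed under multiplication by each $B_j$ and contains every function of $B$. This is all the proof requires. It happens at the latest when $d$ exceeds the VC dimension by one.

## Appendix B: Proofs of Proposition 1 and Theorem 2

*Proof of Proposition 1.* Put $\rho=r/M$. Let $\pi_i$ be the empirical distribution of the labels of the $t$ patterns at position $i$. Averaging the distance over all ordered pairs of these patterns gives

$$\sum_i(1-\|\pi_i\|^2)\ge(1-1/t)D.\tag{5}$$

Let $q_i$ give probability $1-\rho$ to $y_i$ and $\rho/(N-1)$ to every other label. The difference between these probabilities is $\gamma$, and $1-\|q_i\|^2=\psi(\rho)$. Writing $e_i=1-\pi_i(y_i)$, we have $\langle q_i,\pi_i-q_i\rangle=\gamma(\rho-e_i)$. Consequently,

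$$1-\|\pi_i\|^2=\psi(\rho)-2\gamma(\rho-e_i)-\|\pi_i-q_i\|^2.$$

The sum of the $e_i$ is the average distance from $y$ to the patterns, which is at most $\rho M$. Summing over $i$ and using (5) yields

$$\sum_i\|\pi_i-q_i\|^2\le E+D/t.$$

If $z_i\ne y_i$, then $\pi_i(z_i)\ge\pi_i(y_i)$, whereas $q_i(y_i)-q_i(z_i)=\gamma$. Two entries of $\pi_i-q_i$ then differ by at least $\gamma$, so position $i$ contributes at least $\gamma^2/2$. This proves the first bound.

For the second, let $A_k$ be the set of positions where $y^k$ differs from $y$. For two distinct patterns whose balls contain $y$,

$$D\le|A_k\cup A_{k'}|\le2r-|A_k\cap A_{k'}|.$$

A vote of three patterns can be wrong only on their three pairwise intersections. ∎

*Proof of Theorem 2.* Use the predicates $\mathbb 1[\operatorname{dist}(y,y^k)=s]$ for $1\le k\le K$ and $0\le s\le r$. They determine the truncated distances, with $P=K(r+1)$ and $R\le M+1$.

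If $\kappa\le2r-D$, take $t=\lceil\kappa\rceil$ and $h=\lfloor2\kappa/\gamma^2\rfloor$. Otherwise take $t=3$ and $h=3\max\{0,2r-D\}$. In both cases $t+h=O(\lambda/\gamma^2)$.

Let $Z$ contain all labellings within distance $h$ of the vote of some $t$ patterns. It can be enumerated directly, and $|Z|\le K^t(MN)^h$. By Proposition 1 and (2), a labelling outside $Z$ lies in fewer than $t$ balls and so satisfies fewer than $t$ predicates. The dimension outside $Z$ is therefore at most $t-1$, and Theorem 1 applies. ∎

## Appendix C: Proof of Theorem 3

Let $m(y)$ list the multilinear monomials in $y$ of degree at most $w$, including the constant. Its length is $A\le(M+1)^w$. A level set $X$ of order $w$ is the common zero set of some linear functions of $m(y)$. Therefore

$$X=\{y:m(y)\in\operatorname{span}m(X)\}.$$

A nonempty level set is thus determined by at most $A$ of its points, and there are at most $2^{MA}$ such sets.

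Let $z$ be uniform in $\{0,1\}^M$, and put $a=\mathbb E\operatorname{dist}(z,X)$. Changing one coordinate changes this distance by at most one. By the bounded differences inequality [17], a deviation from $a$ by at least $s$ in either given direction has probability at most $e^{-2s^2/M}$.

Call $X$ *large* if $2^{-M}|X|\ge e^{-\rho^2M/2}$. Since $2^{-M}|X|\le e^{-2a^2/M}$, a large set has $a\le\rho M/2$. Hence

$$\Pr[\operatorname{dist}(z,X)>r]\le e^{-\rho^2M/2}.$$

Choose $K=\lceil2A/\rho^2\rceil$ patterns independently and uniformly. The probability that some large level set avoids all their balls is at most

$$2^{MA}e^{-\rho^2MK/2}\le(2/e)^{MA}=o(1).$$

Because $K$ is polynomial in $M$ and $2\rho<1/2$, Hoeffding's inequality shows that all pairwise distances exceed $2r$ with probability $1-o(1)$. It also shows that the balls together cover an $o(1)$ fraction of the cube.

For some choice of patterns, then, the balls are disjoint, at least half of the cube is feasible, and no large level set is contained in the feasible set. Writing the feasible set as a union requires at least $\frac12e^{\rho^2M/2}$ level sets. ∎

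## Appendix D: Proof of Theorem 4

Implicit constants depend only on $N$, and $c$ is chosen sufficiently small relative to them. Put $\rho=r/M$. We have $\psi(\rho)\ge\rho$, and (3) implies $2r>D$. The *weight* of a word is its number of nonzero symbols.

We use the following rounding theorem. For a 0/1 matrix $A$ with at most $m$ rows and columns and a rational vector $x$, each entry of $x$ can be rounded up or down so that every entry of $Ax$ changes by $O(\sqrt m)$. Such a rounding can be found in deterministic polynomial time. This is Spencer's theorem [18] in its deterministic form [19], combined with the rounding procedure of [20].

**Step 1: separated words of weight close to $r$.** If $Kr\le M$, take $K$ words of weight $r$ with disjoint supports. Their pairwise distances are

$$D+(2r-D).\tag{6}$$

Otherwise, choose a prime $p$ with $4NK\le p\le8NK$, so that $p\rho>4N$. Divide $[0,1)$ into intervals labelled $0,\dots,N-1$ with lengths

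$$q=\Big(1-\rho,\ \frac{\rho}{N-1},\dots,\frac{\rho}{N-1}\Big).$$

Generate a random column of $K$ symbols as follows. Choose $a\in\mathbb F_p\setminus\{0\}$, $b\in\mathbb F_p$ and $u\in[0,1)$ independently and uniformly. Give word $k$ the label of the point

$$\frac{((ak+b)\bmod p)+u}{p}.$$

Each symbol has distribution $q$, so it is nonzero with probability $\rho$.

Let $\pi_u$ be the empirical label distribution of the points $(j+u)/p$ for $0\le j<p$. Its mean is $q$, and each entry is within $1/p$ of its mean. Thus $\mathbb E\|\pi_u\|^2\le\|q\|^2+N/p^2$.

Two different words select a uniformly random pair of distinct points. They disagree with probability

$$\frac p{p-1}\big(1-\mathbb E\|\pi_u\|^2\big)\ge\Big(1+\frac1p\Big)\Big(\psi(\rho)-\frac N{p^2}\Big)\ge\psi(\rho)+\frac{\rho}{2p}.$$

As $u$ varies, the labelling of the $p$ points changes at most $N-1$ times. There are therefore at most $Np^2$ possible columns, with explicitly computable rational probabilities.

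Give each column multiplicity $M$ times its probability. Apply the rounding theorem to the sums that define the length, the $K$ weights and the pairwise distances. Each changes by $O(K)$. After adding or deleting $O(K)$ columns, we have words of length $M$ and weight $r\pm O(K)$, with pairwise distances at least

$$M\psi(\rho)+\frac r{2p}-O(K).$$

For small $c$ we have $p\le\kappa/8$, so $r/(2p)\ge D/(4p)\ge2D/\kappa$. By (2), the distances are at least

$$D+(\kappa+D/\kappa)-O(K).\tag{7}$$

**Step 2: encoding the system.** We may assume $-n\le b_k\le n+1$. Choose chain factors with values in $\{0,-1\}$ such that $F(y)=0$ exactly when

$$y=(x_1,1-x_1,\dots,x_n,1-x_n,0,\dots,0)\tag{8}$$

for a binary $x$ satisfying the relations between consecutive variables.

In word $k$, overwrite positions $2i-1$ and $2i$ by $(0,1)$, $(0,0)$ or $(1,0)$ according as $a_{ki}$ is $1$, $0$ or $-1$. These positions contribute $2a_{ki}x_i+1-a_{ki}$ to the distance from (8). Then change as few of the last $M-2n$ symbols as possible to make their weight

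$$w_k=r+1-2b_k-\sum_i(1-a_{ki}).$$

We have $|w_k-r|\le5n$, $n\le2cr$ and $r<M-M/N$. Hence $0\le w_k\le M-2n$ for small $c$, and the adjustment is possible.

The resulting patterns satisfy, for every $y$ of the form (8),

$$\operatorname{dist}(y,y^k)=r+1+2\Big(\sum_i a_{ki}x_i-b_k\Big).$$

Such a labelling is feasible exactly when $x$ satisfies all the inequalities.

It remains to check the separation. Step 2 changes $O(n)$ symbols per word in case (6), and $O(n+K)$ in case (7). By (3), all pairwise distances remain at least $D$ when $c$ is small enough. ∎

## Appendix E: Proof of Corollary 1

On $[0,\theta]$ we have $0\le\psi'\le2$. Hence $\gamma\ge1-\rho/\theta$ and

$$-\varepsilon M-3\le E\le-\varepsilon M,\qquad 2r-D\ge(\rho^2/\theta-\varepsilon)M-3.\tag{9}$$

If $\varepsilon>0$, then $\kappa=D/(\kappa-E)\le1/\varepsilon$. If $\varepsilon=0$, then $\lambda=\Theta(\sqrt M)$, and if $\varepsilon<0$, then $\lambda=\Theta(M)$. The upper bounds follow from Theorem 2.

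A clause is an inequality with coefficients in $\{-1,0,1\}$. Theorem 4 therefore encodes 3-SAT with at most $n$ variables and clauses using $M=O(n^2)$ when $\varepsilon=0$, and $M=O(n)$ when $\varepsilon<0$. This proves the lower bounds in parts 2 and 3.

For part 1, we use the result of Jansen et al. [21]: under ETH, bin packing with $k$ bins and unary input of length $L$ cannot be solved in time $f(k)L^{o(k/\log k)}$.

Represent an item of size $s_i$ by $k-1$ consecutive groups of $s_i$ binary variables. Require equality within each group and non-increasing group values $x_{i,1}\ge\dots\ge x_{i,k-1}$. With the constants $x_{i,0}=1$ and $x_{i,k}=0$, the load of bin $j$ is

$$\sum_i s_i(x_{i,j-1}-x_{i,j}).$$

In terms of the individual variables, its coefficients lie in $\{-1,0,1\}$. The capacity constraints thus form a chain system with $K=k$ and $n\le kL$.

Take $\varepsilon=c'/k$ and $M=C(n+k)^2$, first choosing a small rational $c'>0$ and then a large integer $C$. By (9), $|E|\le2\varepsilon M$. Since $\kappa(\kappa+|E|)=D\ge\rho M$, we obtain

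$$\kappa\ge\min\{\varepsilon M,\ \rho/(3\varepsilon)\}\ge k/c.$$

Also $\kappa+D/\kappa\ge2\sqrt D\ge n/c$, and (9) gives $2r-D\ge n/c$. Thus (3) holds. An algorithm with the running time excluded in part 1 would contradict [21]. ∎

## References

[1] A. Bauer and S. Nakajima, "Polynomial-time exact MAP inference on discrete models with global dependencies," arXiv:1912.12090, 2019.

[2] D. Batra, P. Yadollahpour, A. Guzman-Rivera, and G. Shakhnarovich, "Diverse M-best solutions in Markov random fields," *ECCV*, 2012.

[3] E. L. Lawler, "A procedure for computing the K best solutions to discrete optimization problems and its application to the shortest path problem," *Management Sci.*, vol. 18, 1972.

[4] H. L. Bodlaender, M. Cygan, S. Kratsch, and J. Nederlof, "Deterministic single exponential time algorithms for connectivity problems parameterized by treewidth," *Inf. Comput.*, vol. 243, 2015.

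[5] M. Agrawal, R. Gurjar, A. Korwar, and N. Saxena, "Hitting-sets for ROABP and sum of set-multilinear circuits," *SIAM J. Comput.*, vol. 44, 2015.

[6] L. Gurvits, "Linear algebraic proofs of VC-dimension based inequalities," *EuroCOLT*, 1997.

[7] R. Smolensky, "Well-known bound for the VC-dimension made easy," *Comput. Complexity*, vol. 6, 1997.

[8] S. M. Johnson, "A new upper bound for error-correcting codes," *IRE Trans. Inf. Theory*, vol. 8, 1962.

[9] O. Goldreich, R. Rubinfeld, and M. Sudan, "Learning polynomials with queries: The highly noisy case," *SIAM J. Discrete Math.*, vol. 13, 2000.

[10] A. Prasad, S. Jegelka, and D. Batra, "Submodular meets structured: Finding diverse subsets in exponentially-large structured item sets," arXiv:1411.1752, 2014.

[11] C. Haubold, V. Uhlmann, M. Unser, and F. A. Hamprecht, "Diverse M-best solutions by dynamic programming," arXiv:1803.05748, 2018.

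[12] J. Baste et al., "Diversity of solutions: An exploration through the lens of fixed-parameter tractability theory," arXiv:1903.07410, 2019.

[13] M. Frances and A. Litman, "On covering problems of codes," *Theory Comput. Syst.*, vol. 30, 1997.

[14] K. Iwama, "CNF satisfiability test by counting and polynomial average time," *SIAM J. Comput.*, vol. 18, 1989.

[15] I. Dumer, D. Micciancio, and M. Sudan, "Hardness of approximating the minimum distance of a linear code," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

[16] R. Impagliazzo, R. Paturi, and F. Zane, "Which problems have strongly exponential complexity?" *J. Comput. Syst. Sci.*, vol. 63, 2001.

[17] C. McDiarmid, "On the method of bounded differences," *Surveys in Combinatorics*, 1989.

[18] J. Spencer, "Six standard deviations suffice," *Trans. Amer. Math. Soc.*, vol. 289, 1985.

[19] N. Bansal and J. Spencer, "Deterministic discrepancy minimization," *Algorithmica*, vol. 67, 2013.

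[20] L. Lovász, J. Spencer, and K. Vesztergombi, "Discrepancy of set-systems and matrices," *European J. Combin.*, vol. 7, 1986.

[21] K. Jansen, S. Kratsch, D. Marx, and I. Schlotter, "Bin packing with fixed number of bins revisited," *J. Comput. Syst. Sci.*, vol. 79, 2013.
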